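# How many moments does Perturbed FIEM have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds for Fast Incremental EM (FIEM) and its perturbed version control one expectation. We ask how many moments of the error can be controlled. Assume that the $n$ E-step maps are Lipschitz, with root mean square constant at most $L$ and maximal constant at most $\bar L\ge L$, that the objective is $L$-smooth after normalization, and that the perturbations are bounded. For a constant step size $\gamma$ between $1/(nL)$ and a small multiple of $n^{-2/3}/L$, we bound the moments up to an order proportional to $p_\star=\gamma^{-1}(nL\bar L^2)^{-1/3}$. For large $n$, this order is optimal in the worst case up to a factor $\log^{3/2}n$, even with exact E steps. At step sizes of order $n^{-2/3}$, the number of finite moments can remain bounded as $n\to\infty$.

We also study a Gaussian random effects model with Monte Carlo E steps. For every mean-square stable step size $\gamma\le1$, the limit law has a finite moment index $\alpha$ if and only if the fraction of missing information exceeds $n/(3n-2)$. With Monte Carlo batches of size $k^b$, the iterates then converge almost surely if $b>2/\alpha$ and are almost surely unbounded if $b<2/\alpha$.

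## 1 Introduction

Incremental Expectation Maximization (EM) algorithms fit a latent variable model to $n$ examples while processing only a few per iteration. FIEM, due to Karimi et al. [7], stores one statistic per example and uses this memory as a control variate, in the manner of SAGA [1]. With a step size of order $n^{-2/3}$, it reaches an expected squared mean field $\varepsilon$ in $O(n^{2/3}/\varepsilon)$ iterations [7, 3]. Fort, Gach and Moulines [3, Theorem 16 and Proposition 17] extend this bound to Perturbed FIEM (P-FIEM), in which every conditional expectation is approximated.

Batch EM never increases the objective. FIEM can, and a bound in expectation says little about the size of these excursions. They can also reinforce each other, since an excursion is written into the memory and is later read back as noise. We therefore ask: *when the errors in the E step are bounded, Gaussian or absent, how many moments does the error of the algorithm have?* We give three answers.

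1. Under the regularity assumptions of [3], for bounded errors and small constant steps, a bound of the same form as theirs holds in $\mathrm L^p$ for $p$ up to a multiple of an explicit quantity $p_\star$ (Theorem 1). For exact E steps with comparable Lipschitz constants, confidence $1-\delta$ costs
$$O\big(\{n^{2/3}+n^{1/3}\log(1/\delta)+\log^{3/2}(1/\delta)\}/\varepsilon\big)$$
iterations (Corollary 2).
2. For large $n$ and steps between $1/n$ and $n^{-2/3}$, there are models in which exact FIEM has polynomial tails of nearly this order (Theorem 3).
3. In a Gaussian model where all the E-step maps are contractions with the same slope, the memory alone creates infinite moments. This occurs above an explicit threshold that does not depend on the step size, and it determines the critical growth exponent of the Monte Carlo batches (Theorem 4 and Proposition 5).

To our knowledge, the closest high-probability result is that of Zhu, Heath and Mitra [13] for SAG and SAGA. Their step size is inversely proportional to a high-probability bound on the age of the memory, so their non-convex complexity bound is at least of order $n/\varepsilon$. Algorithms based on recursive estimators have a better dependence on $n$, in expectation [4] and with high probability [9]. Our subject is FIEM itself.

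Power laws for random linear recursions go back to Kesten [8]. They appear for stochastic gradient methods in [5, 6], and polynomial concentration for linear stochastic approximation is studied in [2]. There, heavy tails come from sampled Jacobians that are occasionally expansive, whereas in Section 4 the Jacobian is a deterministic contraction. Ergodicity of a noisy SAGA chain is studied in [10]. Our Lyapunov function adds an $\ell_{2p}$ norm of the memory to the quadratic one of Reddi et al. [11]. The example in Theorem 3 borrows the asymmetric sawtooth of ratchet models [12].

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|U\|_p\stackrel{\rm def}{=}\mathbb E[|U|^p]^{1/p}$, and $\dot V$ is the gradient of $V$. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum.

## 2 Perturbed FIEM

### 2.1 Description of the algorithm

Let $\bar s_i(\theta)\in\mathbb R^q$ be the conditional expectation of the sufficient statistic of example $i$. Let $\mathsf T$ be the M-step map and $F$ the objective. Set
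$$g_i\stackrel{\rm def}{=}\bar s_i\circ\mathsf T,\qquad h(s)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^n g_i(s)-s,\qquad V\stackrel{\rm def}{=}F\circ\mathsf T .$$

> **Algorithm (P-FIEM with constant step $\gamma$).** Start from deterministic $\widehat S^0$ and $\widetilde{\mathsf S}_{0,1},\dots,\widetilde{\mathsf S}_{0,n}$. For $k\ge0$:
>
> 1. *Refresh.* Draw $I_{k+1}$. Overwrite the cell $I_{k+1}$ with $g_{I_{k+1}}(\widehat S^k)+\eta^{(1)}_{k+1}$, and call the new memory $\widetilde{\mathsf S}_{k+1,\cdot}$.
> 2. *Update.* Draw $J_{k+1}$ and set
> $$\widehat S^{k+1}=\widehat S^k+\gamma\Big(g_{J_{k+1}}(\widehat S^k)+\eta^{(2)}_{k+1}-\widehat S^k+\frac1n\sum_{i=1}^n\widetilde{\mathsf S}_{k+1,i}-\widetilde{\mathsf S}_{k+1,J_{k+1}}\Big).$$

Each index is uniform on $\{1,\dots,n\}$ and independent of the past. We denote by $\mathcal F_k$ and $\mathcal F_{k+1/2}$ the histories before and after the refresh. *Exact FIEM* is the case where the errors vanish and $\widetilde{\mathsf S}_{0,i}=g_i(\widehat S^0)$.

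### 2.2 Assumptions

**H1.** Each $g_i$ is $L_i$-Lipschitz on $\mathbb R^q$.

**H2.** $V$ is bounded below and $\dot V$ is $L_{\dot V}$-Lipschitz. Moreover $\dot V(s)=-B(s)h(s)$, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.

**H3.** Almost surely, for all $i$ and $k$,
$$\|\widetilde{\mathsf S}_{0,i}-g_i(\widehat S^0)\|\vee\|\eta^{(1)}_{k+1}\|\vee\|\eta^{(2)}_{k+1}\|\le\sigma,\qquad \big\|\mathbb E[\eta^{(2)}_{k+1}\mid\mathcal F_{k+1/2}]\big\|\le\beta .$$

As in [3], the errors stored in the memory need not be centered. Fix $L>0$ such that $L^2\ge n^{-1}\sum_iL_i^2$ and $L\ge L_{\dot V}/v_{\min}$, and define
$$\bar L\stackrel{\rm def}{=}L\vee\max_iL_i,\qquad \kappa\stackrel{\rm def}{=}\frac{v_{\max}}{v_{\min}},\qquad \bar\gamma\stackrel{\rm def}{=}(\gamma L)\vee\frac1n,\qquad p_\star\stackrel{\rm def}{=}(n\bar\gamma\gamma^2\bar L^2)^{-1/3}.$$
When $\gamma L\ge1/n$, this gives $p_\star=\gamma^{-1}(nL\bar L^2)^{-1/3}$.

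## 3 Moments of the error

### 3.1 A general result

We control the objective and the accumulated mean field together, through
$$\mathcal E_k\stackrel{\rm def}{=}\frac{V(\widehat S^k)-\inf V}{v_{\min}}+\frac\gamma4\sum_{t=0}^{k-1}\|h(\widehat S^t)\|^2,\qquad \Delta\stackrel{\rm def}{=}\mathcal E_0 .$$

**Theorem 1.** *Assume H1, H2, H3 and $n\ge16$. Set $c\stackrel{\rm def}{=}1/(500\kappa)$. Let $\gamma L\le cn^{-2/3}$ and $1\le p\le cp_\star$. For $K_{\max}\ge1$, define*
$$\mathcal R\stackrel{\rm def}{=}\Delta+768\kappa^2\gamma\Big[\big\{p+(K_{\max}+n+p^2)\bar\gamma\big\}\sigma^2+K_{\max}\beta^2\Big].$$
*Then $\|\mathcal E_{K_{\max}}\|_p\le\mathcal R$ and, for all $u\ge1$,*
$$\mathbb P\Big(\max_{k\le K_{\max}}\mathcal E_k>u\mathcal R\Big)\le u^{-p}.$$

The proof is in Section 5.1, and the numerical constants are not optimized. When $K_{\max}\ge n+p^2+p/\bar\gamma$, the theorem yields
$$\Big\|\frac1{K_{\max}}\sum_{k<K_{\max}}\|h(\widehat S^k)\|^2\Big\|_p\le\frac{4\Delta}{\gamma K_{\max}}+O\big(\kappa^2(\bar\gamma\sigma^2+\beta^2)\big).$$
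For $\gamma\asymp n^{-2/3}$, the errors have weight $n^{-2/3}$ and the bias has weight of order one, as in the first-moment bound of [3, Proposition 17].

A heuristic count, not used in the proofs, explains $p_\star$ when $\gamma L\ge 1/n$. A cell survives $pn$ iterations with probability about $e^{-p}$. During that time the iterate can travel a distance $d\asymp\sqrt{\gamma pn\Delta}$. Reading this cell $p$ times displaces the iterate by $p\gamma\bar Ld$, which can raise the objective by $L(p\gamma\bar Ld)^2\asymp(p/p_\star)^3\Delta$.

### 3.2 Error rates at a prescribed confidence level

**Corollary 2** (following Theorem 1)**.** *Assume H1, H2 and $n\ge16$. Let $\delta\le1/e$ and $p=\log(1/\delta)$. Run exact FIEM with*
$$\gamma^{-1}=c^{-3/2}\Big(n^{2/3}L+(nL\bar L^2)^{1/3}p+\bar Lp^{3/2}\Big).$$
*With probability at least $1-\delta$, simultaneously for all $K_{\max}\ge1$,*
$$\frac1{K_{\max}}\sum_{k<K_{\max}}\|h(\widehat S^k)\|^2\le\frac{4e\Delta}{\gamma K_{\max}} .$$

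Indeed, this step size satisfies the conditions of Theorem 1 and $\mathcal R=\Delta$. It remains to take $u=e$ and let the horizon tend to infinity. When $\bar L\asymp L$, the complexity $O(n^{2/3}/\varepsilon)$ thus holds with failure probability $\exp(-n^{1/3})$ and no logarithmic factor.

### 3.3 The range of moments is nearly optimal

**Theorem 3.** *There are absolute constants $n_0,C$ with the following property. Let $n\ge n_0$, $1/n\le\gamma\le n^{-2/3}$ and $14\le\ell\le\sqrt n$. There is a one-dimensional latent variable model satisfying H1 and H2 with $v_{\min}=v_{\max}=1$, $L=3$ and $\bar L=\ell$, and an initial point with $\Delta>0$, for which exact FIEM satisfies*
$$\mathbb P\Big(\sup_kV(\widehat S^k)-\inf V\ge u\Delta\Big)\ge u^{-\bar p}\quad\text{for all }u\ge2,\qquad \bar p\stackrel{\rm def}{=}C\big(p_\star^3\wedge p_\star\log^{3/2}n\big).$$
*Moreover, the moment of order $\bar p$ of $\sum_k\|h(\widehat S^k)\|^2$ is infinite.*

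The proof is in Section 5.2. For $\gamma L\asymp n^{-2/3}$ we have $p_\star\asymp(nL^2/\bar L^2)^{1/3}$. Taking $\ell=\sqrt n$ makes $\bar p$ bounded independently of $n$. A step size of this order, calibrated on $n^{-1}\sum_iL_i^2$ alone as in [3], therefore guarantees only a bounded number of moments.

We do not know the exact logarithmic factor in general, nor whether $p_\star$ is nearly optimal when $\gamma L\ll1/n$.

## 4 Case of a Gaussian model

Let $Z_i\sim\mathcal N(\theta,1)$ and $Y_i\mid Z_i\sim\mathcal N(Z_i,\tau^2)$. The fraction of missing information is $a\stackrel{\rm def}{=}\tau^2/(1+\tau^2)\in(0,1)$. Here $\mathsf T$ is the identity, $g_i(s)=(1-a)Y_i+as$, and the maximum likelihood estimate is $s_\star=n^{-1}\sum_iY_i$. H1 and H2 hold with $L=\bar L=\kappa=1$.

At iteration $k$, each of the two expectations is replaced by the mean of its own $m_k$ independent posterior draws. The errors are then independent $\mathcal N(0,a/m_k)$ variables.

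Write $x=\widehat S-s_\star$, and write cell $i$ as $g_i(s_\star+\phi_i)$. One iteration acts on $X=(x,\phi_1,\dots,\phi_n)$ by
$$\phi_I\leftarrow x+\eta^{(1)}/a,\qquad\text{then}\qquad x\leftarrow\{1-\gamma(1-a)\}x+\gamma a(\bar\phi-\phi_J)+\gamma\eta^{(2)},\tag{1}$$
where $\bar\phi=n^{-1}\sum_i\phi_i$. Let $\Pi_k$ be the random matrix of $k$ error-free iterations. Let $|\cdot|_\infty$ denote the maximum norm and its operator norm. By submultiplicativity, we may define
$$\Lambda(p)\stackrel{\rm def}{=}\lim_k\frac1k\log\mathbb E|\Pi_k|_\infty^p=\inf_k\frac1k\log\mathbb E|\Pi_k|_\infty^p,\qquad \alpha\stackrel{\rm def}{=}\sup\{p>0:\Lambda(p)<0\}.$$
The step size is *mean-square stable* if $\Lambda(2)<0$.

**Theorem 4.** *Let $n\ge2$, and let $\gamma\in(0,1]$ be mean-square stable.*

1. *$\alpha<\infty$ if and only if $a>n/(3n-2)$.*
2. *If $m_k$ is constant, $\widehat S^k$ converges in distribution. The limit has a finite moment of order $p>0$ if and only if $p<\alpha$.*
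3. *If $\liminf_k m_kk^{-b}>0$ for some $b>2/\alpha$, then $\widehat S^k\to s_\star$ almost surely. If $m_k=O(k^b)$ for some $0\le b<2/\alpha$, then $\sup_k|\widehat S^k|=\infty$ almost surely.*

The proof is in Section 5.3. In the same model, Monte Carlo EM is a scalar autoregression with coefficient $a$. Its limit law is Gaussian for constant batches, and it converges almost surely as soon as $m_k/\log k\to\infty$. In contrast, once slightly more than one third of the information is missing, P-FIEM is unbounded for every polylogarithmic schedule, however small its stable constant step.

The next result shows that small steps are stable, and gives the order of $\alpha$ when EM is slow.

**Proposition 5.** *Consider the Gaussian model, with $c=1/500$.*

1. *If $n\ge16$, $\gamma\le cn^{-2/3}$ and $cp_\star\ge1$, then $\gamma$ is mean-square stable and $\alpha>2cp_\star$.*
2. *Fix $c'\in(0,c]$. Let $\gamma=c'n^{-2/3}$ and $1-a\le1/(n\gamma)$. For an absolute constant $C$ and all sufficiently large $n$,*
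$$\frac{2c}{c'}\,n^{1/3}<\alpha\le\frac C{c'^2}\,n^{1/3}.$$

The proof is in Section 5.4. For the upper bound, it exhibits a run whose only error is in the initial memory and whose high moments grow exponentially. This run satisfies H3. Hence, for $\bar L=L$ and $\gamma L\asymp n^{-2/3}$, the range of $p$ in Theorem 1 is optimal up to a constant.

## 5 Proofs

### 5.1 Proof of Theorem 1

Replace $V$ by $(V-\inf V)/v_{\min}$. Then $V\ge0$, $\dot V$ is $L$-Lipschitz, and
$$\langle\dot V,h\rangle\le-\|h\|^2,\qquad\|\dot V\|\le\kappa\|h\|,\qquad\|\dot V\|^2\le2LV .$$
We may assume $\beta\le\sigma$. Note also that $\bar\gamma\le1/16$.

Cell $i$ contains $g_i(\phi_i)+\zeta_i$, where $\phi_i$ is the iterate at its last refresh (initially $\widehat S^0$) and $\|\zeta_i\|\le\sigma$. After the refresh, set $u_i=g_i(\widehat S^k)-g_i(\phi_i)$. With bars denoting averages over $i$, and $J=J_{k+1}$,
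$$\widehat S^{k+1}=\widehat S^k+\gamma\big(h(\widehat S^k)+u_J-\bar u+\bar\zeta-\zeta_J+\eta^{(2)}_{k+1}\big).\tag{2}$$

**The Lyapunov function.** Define
$$D(s)=\frac1n\sum_iL_i^2\|s-\phi_i\|^2,\qquad N(s)=\Big(\sum_iL_i^{2p}\|s-\phi_i\|^{2p}\Big)^{1/(2p)},\qquad \ell_p=\Big(\sum_iL_i^{2p}\Big)^{1/(2p)},$$
$$\Gamma=96\kappa^2,\qquad\mathsf a=\Gamma\gamma(p+n\bar\gamma),\qquad\mathsf b=2\Gamma\gamma\bar\gamma p^2 .$$
With $V,D,N$ evaluated at $\widehat S^k$, set
$$\Psi=V+\mathsf a(D+4\sigma^2)+\mathsf b(N^2+4\sigma^2)+\frac\gamma4\sum_{t<k}\|h(\widehat S^t)\|^2,\qquad\mathcal D=\frac{\mathsf aD}n+\frac{\mathsf bN^2}{np}.$$
Subscripts $k$ and $k+1/2$ indicate values before and after the refresh. Clearly $\mathcal E_k\le\Psi_k$ and $\mathcal D_{k+1/2}\le\mathcal D_k$. If $\Psi=0$, it remains zero, so we assume $\Psi>0$ when dividing by it.

**Lemma 6.** *We have $n\gamma L^2\mathsf a\le1/256$, $\ np\gamma\ell_p^2\mathsf b\le1/256$ and $\ p\mathsf a/n\le\mathsf b$.*

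*Proof.* The assumptions give
$$pn\gamma^2L^2\le c^2,\qquad n^2\gamma^2L^2\bar\gamma\le c^2,\qquad p^3n\bar\gamma\gamma^2\bar L^2\le c^3 .$$
The first quantity in the lemma is thus at most $2\Gamma c^2$. Next, $\ell_p^2\le\bar L^2(nL^2/\bar L^2)^{1/p}$ and $p^{3/p}\le4$, so that $p^3\ell_p^2\le4(p^3\bar L^2\vee nL^2)$. The second quantity is thus at most $8\Gamma c^2\le1/256$. The last inequality follows from $1/n\le\bar\gamma$ and $p\ge1$. ∎

**Lemma 7** (refresh)**.** *$\mathbb E[\Psi_{k+1/2}^p\mid\mathcal F_k]^{1/p}\le\Psi_k-\mathcal D_k/4$.*

*Proof.* Work conditionally on $\mathcal F_k$ and drop the index $k$. Let $A_1,A_2\ge0$ be the decreases of $\mathsf aD$ and $\mathsf bN^2$ caused by the refresh.

We have $\mathbb EA_1=\mathsf aD/n$, and Lemma 6 gives $pA_1\le p\mathsf aN^2/n\le\Psi$. Using $e^{-y}\le1-y/2$ on $[0,1]$,
$$\|\Psi-A_1\|_p\le\Psi\Big(1-\frac{p\mathsf aD}{2n\Psi}\Big)^{1/p}\le\Psi-\frac{\mathsf aD}{2n}.$$
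The refresh deletes one uniformly chosen term of $N^{2p}$. By the Minkowski inequality,
$$\|\Psi-A_2\|_p\le\Psi-\mathsf bN^2+(1-1/n)^{1/p}\,\mathsf bN^2\le\Psi-\frac{\mathsf bN^2}{np}.$$
Conclude with $0\le\Psi_{k+1/2}\le\frac12(\Psi-A_1)+\frac12(\Psi-A_2)$. ∎

**Lemma 8** (update)**.** *With $\rho=24\gamma\bar\gamma\sigma^2+\Gamma\gamma\beta^2/2$,*
$$\mathbb E[\Psi_{k+1}^p\mid\mathcal F_{k+1/2}]^{1/p}\le\Psi_{k+1/2}+\mathcal D_{k+1/2}/4+2\rho .$$

*Proof.* Work conditionally on $\mathcal F_{k+1/2}$, drop this index, and write $h=h(\widehat S^k)$.

*Expansion.* Let $U=V+\mathsf aD+\mathsf bN^2$, and let $G=\dot V+G_1$ be its gradient at $\widehat S^k$. Then $\|G_1\|\le2\mathsf aL\sqrt D+2\mathsf b\ell_pN$. Lemma 6 and $\mathcal D\le\bar\gamma\Psi$ give
$$\gamma\|G_1\|^2\le\mathcal D/32,\qquad\gamma\|G\|^2\le4\bar\gamma\Psi.\tag{3}$$
By the Hölder inequality, the second derivative of $N^{2p}$ in a unit direction is at most $2p(2p-1)N^{2p-2}\ell_p^2$. By concavity of $t\mapsto t^{1/p}$, that of the $C^1$ function $N^2$ is at most $4p\ell_p^2$ wherever $N>0$. Since $\gamma(L/2+\mathsf aL^2+2p\mathsf b\ell_p^2)\le\bar\gamma$,
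$$U(\widehat S^k+\gamma y)\le U(\widehat S^k)+\gamma\langle G,y\rangle+\gamma\bar\gamma\|y\|^2.\tag{4}$$

Write the increment in (2) as $\gamma(h+e+\nu)$, where $e=\mathbb E\eta^{(2)}_{k+1}$ and $\mathbb E\nu=0$. Then $\|e\|\le\beta$, $\|\nu\|\le2N+4\sigma$ and $\mathbb E\|\nu\|^2\le2(D+4\sigma^2)$. Consequently,
$$\gamma\bar\gamma\|\nu\|^2\le\frac{4\Psi}{\Gamma p^2},\qquad p\gamma\,\mathbb E\|\nu\|^2\le\frac{2\Psi}\Gamma.\tag{5}$$
By (4), $\Psi_{k+1}\le\Psi+y_0+Y$, where
$$y_0=\frac\gamma4\|h\|^2+\gamma\langle G,h+e\rangle+2\gamma\bar\gamma\|h+e\|^2,\qquad Y=\gamma\langle G,\nu\rangle+2\gamma\bar\gamma\|\nu\|^2 .$$

*Exponential moment.* From (3) and (5),
$$|Y|\le\frac\Psi p,\qquad\frac p\Psi\,\mathbb EY^2\le\frac{4\gamma}\Gamma\|G\|^2+\gamma\bar\gamma\,\mathbb E\|\nu\|^2 .$$
Use $1+t\le\exp(t)$, and then $\exp(t)\le1+t+t^2$ for $|t|\le1$. This gives $\|\Psi_{k+1}\|_p\le\Psi\exp(z/\Psi)$, with
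$$z=y_0+3\gamma\bar\gamma\,\mathbb E\|\nu\|^2+\frac{4\gamma}\Gamma\|G\|^2 .$$

*Drift.* We have
$$\langle G,h\rangle\le-\tfrac34\|h\|^2+\|G_1\|^2,\qquad\langle G,e\rangle\le\frac{\|G\|^2}\Gamma+\frac{\Gamma\beta^2}4,\qquad\|G\|^2\le2\kappa^2\|h\|^2+2\|G_1\|^2 .$$
In the resulting bound on $z$, the coefficient of $\gamma\|h\|^2$ is $-\frac12+10\kappa^2/\Gamma+4\bar\gamma<0$. Therefore
$$z\le2\gamma\|G_1\|^2+6\gamma\bar\gamma D+\rho\le\mathcal D/8+\rho .$$
The right-hand side lies in $[0,\Psi]$, because $\rho\le4\mathsf a\sigma^2$. The inequality $\exp(t)\le1+2t$ on $[0,1]$ concludes the proof. ∎

**Conclusion.** Lemmas 7 and 8 and the Minkowski inequality give
$$\mathbb E[\Psi_{k+1}^p\mid\mathcal F_k]^{1/p}\le\Psi_k+2\rho.\tag{6}$$
Hence $\{\Psi_k+2\rho(K_{\max}-k)\}^p$, for $k\le K_{\max}$, is a nonnegative supermartingale that dominates $\mathcal E_k^p$. Its initial value is
$$\{\Delta+4(\mathsf a+\mathsf b)\sigma^2+2\rho K_{\max}\}^p\le\mathcal R^p .$$
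Both claims follow, the second by the maximal inequality. ∎

Note that (6) holds whatever the initial points $\phi_i$ are.

### 5.2 Proof of Theorem 3

Throughout, $n$ is large and $C$ denotes absolute constants.

**Parameters.** Let $P=(n\gamma^3\ell^2)^{-1/3}=3^{1/3}p_\star\ge1$. Choose either $r=\lceil3000P\sqrt{\log n}\rceil$ or, provided $P\le\log n$, $r=1$. Set
$$w=\frac{r\gamma\ell}{100},\qquad\xi=\frac1{n\gamma w^2}=\frac{10^4P^3}{r^2}.$$
For both choices,
$$w\le1/100,\qquad w^2\ge32\ell/n,\qquad w^2\ge864\gamma\log n.\tag{7}$$
For the first choice, this follows from $P\gamma\ell=(\ell/n)^{1/3}$. For the second, use $\gamma\ell\le n^{-1/6}$, $n\gamma^2\ell\ge n^{1/6}/P^3$ and $\gamma\ell^2\ge n^{1/3}/P^3$.

**The model.** Let $\psi(t)=\frac14\{t\wedge1\wedge(3-t)\}_+$, whose integral is $1/2$. Put
$$\chi(s)=w\,\psi\Big(\frac{s-1+3w}w\Big)-3w\,\psi\Big(\frac{s-1}{3w}\Big).$$
Define an odd function $h_0$ by
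$$h_0(s)=\frac{w^2s}4+\sum_{j\in\mathbb Z}2^j\chi(2^{-j}s),\qquad s\ge0 .$$
The summands have disjoint supports, so $h_0$ is $\frac12$-Lipschitz. Also $h_0(2s)=2h_0(s)$.

Let $V_0(s)=-\int_0^sh_0$. On $[1-3w,2-6w]$,
$$V_0(s)=w^2\Big(\frac43-\frac{s^2}8\Big)-\int_0^s\chi,\qquad-\int_0^s\chi\in[-w^2/2,\,4w^2].$$
By scaling, $w^2s^2/12\le V_0(s)\le6w^2s^2$ for all $s$.

Set $g_1^0(s)=\ell s$ and, for $i\ge2$,
$$g_i^0(s)=\frac{n(s+h_0(s))-\ell s}{n-1}.$$
For $i\ge2$ the slopes of $g_i^0$ lie in $[1/3,2]$. Put $L_1=\ell$ and $L_i=2$ otherwise. Let $W_i$ be a primitive of the inverse of $g_i^0$, and consider the latent variable model
$$F(\theta)=\frac{\theta^2}2-\frac1n\sum_i\log\int_{\mathbb R}e^{\theta z-W_i(z)}\,\mathrm dz .$$
Its statistic is $z$, its M-step map is the identity, and $\dot V=-h$.

Under the $i$-th posterior, integration by parts gives $\mathbb E[(Z-g_i^0(\theta))(W_i'(Z)-\theta)]=1$. Since $W_i'$ has slope at least $1/L_i$, we get $\mathbb E(Z-g_i^0(\theta))^2\le L_i$. Thus
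$$0\le g_i'=\operatorname{Var}Z\le L_i,\qquad|g_i-g_i^0|\le\sqrt{L_i}.$$
It follows that $|h-h_0|\le2$ and $|V(s)-V(0)-V_0(s)|\le2|s|$. Also $g_1=g_1^0$, since $W_1$ is quadratic. Hence H1 and H2 hold with the stated constants.

Choose $j_0$ so large that
$$w^2s^2/13\le V(s)-\inf V\le7w^2s^2\qquad\text{for }s\ge2^{j_0},\tag{8}$$
and that, for all $j\ge j_0$, the function $h_j(s)=2^{-j}h(2^js)$ satisfies
$$|h_j|\le1\text{ on }[0,3],\qquad h_j\ge\frac{w^2}4\text{ on }[1+9w,2],\qquad h_j\ge\frac w2\text{ on }[2-4w,2-2w].\tag{9}$$
This is possible because $h_0$ satisfies (9) with strict inequalities. Start at $\widehat S^0=2^{j_0}(1+10w)$.

**One doubling.** Say that level $j$ is *attained* if the sequence reaches $[2^j(1+10w),\infty)$ without having been negative and without cell 1 having been refreshed. Condition on the history up to this time, and measure lengths in units of $2^j$.

While the past iterates lie in $[0,3]$, we have $|u_1|\le3\ell$ and $|u_i|\le6$ for $i\ge2$ in (2). A step then has length at most $4\gamma\ell\le1/10$. Consequently, each level is attained at a point of $[1+10w,1.2]$, in its own units. The next target is $2+20w$.

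Call an iteration *ordinary* if $I\ne1$ and $J\ne1$, and a *kick* if $I\ne1$ and $J=1$. On $[2-4w,2+20w]$ we have $u_1\ge0.8\ell$, so a kick moves the iterate to the right by at least $\gamma(0.75\ell-7)\ge\gamma\ell/4$. Therefore $r$ consecutive kicks started in this interval reach the target.

Now consider the chain driven by ordinary iterations only. There, $|\mathbb E[u_J-\bar u]|\le(6+3\ell)/n\le w^2/8$. Wherever the drift is at least $\gamma d$, the Hoeffding lemma gives
$$\mathbb E\Big[\exp\Big(-\frac d{36\gamma}(\widehat S^{k+1}-\widehat S^k)\Big)\,\Big|\,\mathcal F_k\Big]\le e^{-d^2/72}.\tag{10}$$

*Sliding.* On $[1+9w,2-2w)$, take $d=w^2/8$. Set $\vartheta=d/(36\gamma)\ge3\log n$ and $T=\lceil4/(\gamma d)\rceil\le32n\xi+1$. By (10) and optional stopping, an exit on the left has probability at most $e^{-\vartheta w}$. No exit within $T$ steps has probability at most $e^{\vartheta-Td^2/72}\le n^{-3}$.

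Now $\vartheta w\ge n^{-1/2}$ by (7), and $w^3/\gamma\ge\xi^{-3/2}$ because $\gamma\le n^{-2/3}$. An exit on the right within $T$ steps therefore has probability at least
$$\tfrac14(1\wedge\vartheta w)\ge C^{-1}(1+\xi)^{-3/2}.$$

*Waiting.* Consider the next $n$ ordinary steps, stopped if the target is reached. Each has length at most $14\gamma\le w$. To fall below $2-4w$, the chain must therefore descend by at least $w$ during one passage through $[2-4w,2-2w]$. There (10) applies with $d=w/4$. A union bound over the starting time of the passage bounds the probability of a fall by $ne^{-w^2/(144\gamma)}\le1/2$.

*Kicking.* Return to the original law of the indices. For $0\le t<n$, consider the event made of a successful slide, then $t$ ordinary steps with no fall before the target is reached, then $r$ kicks. These $n$ events are disjoint, and level $j+1$ is attained on each of them. Each has probability at least
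$$(1-1/n)^{2(T+n)}\,C^{-1}(1+\xi)^{-3/2}\,(2n)^{-r}.$$
Level $j+1$ is thus attained with conditional probability at least a number $\pi$ satisfying
$$\log(1/\pi)\le C\{1+\xi+(r-1)\log n\}.$$
The better of the two choices of $r$ gives $\log(1/\pi)\le C(P^3\wedge P\log^{3/2}n)$.

**Conclusion.** Level $j_0+j$ is attained with probability at least $\pi^j$. At that time, (8) and (9) give $V-\inf V\ge4^j\Delta/91$ and $h\ge w^22^{j_0+j}/4$. The choice $j=\lceil\log_4(91u)\rceil$ proves the tail bound. The moment of order $\bar p$ of $\sum_k\|h(\widehat S^k)\|^2$ is infinite as soon as $4^{\bar p}\pi>1$. ∎

### 5.3 Proof of Theorem 4

The function $\Lambda$ is convex. It is finite, because the matrices are bounded and $|\Pi_k|_\infty\ge1$ whenever cell 1 has not been refreshed. Since $\Lambda(2)<0$, we have $\alpha>2$ and $\Lambda<0$ on $[2,\alpha)$. If $\alpha<\infty$, then $\Lambda(\alpha)=0$ and $\Lambda>0$ on $(\alpha,\infty)$.

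**Item 1.** Put $\mu=1-a$ and $\omega=a(1-1/n)$. The condition $a\le n/(3n-2)$ reads $2\omega\le\mu$. Under this condition, (1) shows that every error-free iteration has norm at most $1$. Hence $\Lambda(p)\le\Lambda(2)<0$ for all $p\ge2$.

Assume now that $2\omega>\mu$. It suffices to find a finite sequence of indices whose matrix has spectral radius $\varrho>1$. Indeed, if its length is $l$, then $\mathbb E|\Pi_{jl}|_\infty^p\ge(n^{-2l}\varrho^p)^j$.

A *cycle* consists of the iterations $I=2,\dots,n$, all with $J=1$. It leaves $\phi_1$ unchanged, and each of its updates reads
$$x\leftarrow(1-\gamma\mu)x+\frac{\gamma a}n\sum_{i\ge2}\phi_i-\gamma\omega\phi_1 .$$
A cycle thus maps $y=(x,\phi_2,\dots,\phi_n)$ to $My-\phi_1f$, where $M$ and $f$ are nonnegative. The $x$-column of $M$ and the $x$-coordinate of $f$ are positive. Let $Q_j$ be the matrix of $j$ cycles followed by one iteration with $I=J=1$, which copies $x$ into $\phi_1$. There are three cases.

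- If $\omega>\mu$, then $M^2\mathbf 1>\mathbf 1$ coordinatewise. A single cycle has spectral radius greater than $1$.
- If $\omega<\mu$, then $M^2\mathbf 1<\mathbf 1$, and repeated cycles drive $y$ to $-\frac\omega{\mu-\omega}\phi_1\mathbf 1$. So $Q_j$ converges to a rank-one matrix with eigenvalue $-\omega/(\mu-\omega)<-1$.
- If $\omega=\mu$, then $M$ is stochastic with a positive column. Thus $M^j\to\mathbf 1v^\top$ with $v^\top f>0$, and $Q_j/j$ converges to a rank-one matrix with eigenvalue $-v^\top f$.

In the last two cases, $Q_j$ has spectral radius greater than $1$ for large $j$.

**Item 2.** Write (1) as $X_k=\mathsf A_kX_{k-1}+m_k^{-1/2}\mathsf B_k\epsilon_k$. The pairs $(\mathsf A_k,\mathsf B_k)$ are i.i.d. and depend only on the indices, and the $\epsilon_k$ are independent standard Gaussian vectors. For $m_k=m$, time reversal shows that $X_k$ converges in law to
$$X_\infty=m^{-1/2}\sum_{t\ge1}\mathsf A_1\cdots\mathsf A_{t-1}\mathsf B_t\epsilon_t .$$
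This series converges in $\mathrm L^p$ for $2\le p<\alpha$, and its law is invariant.

Call a *sweep* the $n$ iterations $I=1,\dots,n$ with $J=1$. It has probability $n^{-2n}$. The map from its $n$ errors $\eta^{(1)}$ and its last error $\eta^{(2)}$ to $(\phi_1,\dots,\phi_n,x)$ is triangular with nonzero diagonal. A sweep with batch sizes at most $m$ therefore adds a Gaussian vector with covariance at least $(c_0/m)\mathrm I$, for some $c_0>0$.

Let $p\ge\alpha$. Given the indices, $X_\infty$ is a sum of independent centered Gaussian vectors. Group them in blocks of $n$. If the block following time $jn$ acts as a sweep, it contributes at least a constant times $|\mathsf A_1\cdots\mathsf A_{jn}|_\infty^2$ to the conditional second moment. Since $p\ge2$, the Jensen inequality and the superadditivity of $t\mapsto t^{p/2}$ give, for some $c_1>0$,
$$\mathbb E\|X_\infty\|^p\ge c_1\sum_j\mathbb E|\Pi_{jn}|_\infty^p\ge c_1\sum_je^{jn\Lambda(p)}=\infty .$$
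By invariance, each $\phi_i$ has the law of $x$ plus an independent Gaussian variable. Hence $\mathbb E|x|^p=\infty$.

**Item 3.** In the first case, choose $p\in[2,\alpha)$ with $bp>2$. The Minkowski inequality and $\Lambda(p)<0$ give $\mathbb E\|X_k\|^p=O(k^{-bp/2})$. This is summable, so $X_k\to0$ almost surely.

In the second case, choose $\alpha<p<p'$ with $bp'<2$. For each large $l$, there exists $t\ge e^{l\Lambda(p)/(2p)}$ such that
$$\mathbb P(|\Pi_l|_\infty\ge t)\ge t^{-p}.$$
Otherwise, since $|\Pi_l|_\infty\le e^{Cl}$, integrating the tail would give $\mathbb E|\Pi_l|_\infty^p\le e^{l\Lambda(p)/2}+pCl<e^{l\Lambda(p)}$, contrary to the definition of $\Lambda$.

Set $K=\lceil t^{p'}\rceil$, and cut the first $K$ iterations into blocks of length $n+l$. With probability at least $n^{-2n}t^{-p}$, a block is a sweep followed by a product of norm at least $t$. Given the past and these indices, some coordinate of $X$ at the end of the block is Gaussian with standard deviation at least $c_2tK^{-b/2}$, for some $c_2>0$. Whatever its mean, its modulus exceeds half of this value with probability at least $1/2$.

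Since $Kt^{-p}/(n+l)\to\infty$, there is $c_3>0$ such that
$$\mathbb P\Big(\max_{k\le K}|X_k|_\infty\ge c_3K^{1/p'-b/2}\Big)\longrightarrow1\qquad(l\to\infty).$$
Each $\phi_i$ is either an initial value or an earlier $x$ plus $\eta^{(1)}/a$. The first $K$ errors are uniformly $O(\sqrt{\log K})$ in probability. Hence $\sup_k|x_k|=\infty$ almost surely. ∎

### 5.4 Proof of Proposition 5

Both parts concern the error-free recursion (1).

**Item 1.** For $1\le p\le cp_\star$, apply (6) with $\sigma=\beta=0$ from an arbitrary initial state. It gives $\mathbb E(\sum_kx_k^2)^p<\infty$, so $\mathbb E|x_k|^{2p}\to0$. Moreover,
$$\mathbb E|\phi_{k+1,i}|^{2p}=(1-1/n)\,\mathbb E|\phi_{k,i}|^{2p}+n^{-1}\,\mathbb E|x_k|^{2p},$$
so these moments also tend to zero. Applying this to a basis of initial states shows that $\mathbb E|\Pi_k|_\infty^{2p}\to0$, and hence $\Lambda(2p)<0$. Take $p=1$ and $p=cp_\star$.

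**Item 2.** The lower bound follows from item 1, since $p_\star=n^{1/3}/c'$ for large $n$.

For the upper bound, call a state *good at scale $z$* if:

- $|x-z|\le z/20$ and $\max_i|\phi_i|\le1.1z$;
- at least $n/10$ cells are *high*, meaning $\phi_i\ge0.7z$;
- at least $n/10$ cells are *low*, meaning $\phi_i\le0.5z$.

We claim that $n$ iterations turn a good state at scale $1$ into a good state at scale $e$ with probability at least $\exp\{-C/(n\gamma^2)\}$.

*A change of measure.* Define a law $\mathbb Q$ under which $I$ remains uniform and $J$ is tilted as follows. After each refresh, select $\lceil n/40\rceil$ initially high cells and as many initially low cells, none of them refreshed so far. Draw $J$ with probability $(1+\delta_k)/n$ on each selected low cell, $(1-\delta_k)/n$ on each selected high cell, and $1/n$ elsewhere. Stop tilting for good if the selection is impossible or if $|x_k-e^{k/n}|>1/10$.

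Before this stopping time, the conditional mean of $x_{k+1}-x_k$ is $-\gamma(1-a)x_k+\gamma a\delta_kd_k$, with $d_k\ge1/200$. Choose $\delta_k$ so that this mean equals $e^{(k+1)/n}-e^{k/n}$. For large $n$ we have $a\ge1/2$, and then $\gamma(1-a)\le1/n$ gives
$$0\le\delta_k\le\frac{2400}{n\gamma}\le1 .$$
Each step contributes at most $\delta_k^2$ to the relative entropy. Thus $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C/(n\gamma^2)$.

*The final state under $\mathbb Q$.* The stopped process $x_k-e^{k/n}$ is a martingale whose increments have conditional variance at most $9\gamma^2$. By the Kolmogorov inequality, it stays in $[-1/10,1/10]$ with probability at least $1-3600n\gamma^2$, which tends to one.

The indicators that the cells are not refreshed during a given period are negatively correlated. By the Chebyshev inequality, the following also hold with probability tending to one:

- more than a quarter of each initial group is never refreshed;
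- at least $n/10$ cells are never refreshed;
- at least $n/10$ cells are refreshed during the last $\lfloor n/5\rfloor$ steps.

On these events the tilting never stops, and $|x_n-e|\le1/10\le e/20$. The unrefreshed cells are at most $1.1\le0.5e$. The recently refreshed ones are at least $e^{0.8}-0.1\ge0.7e$. All cells have modulus at most $1.1e$. The event $E$ that the final state is good at scale $e$ therefore satisfies $\mathbb Q(E)\ge1/2$ for large $n$.

The inequality $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$ proves the claim. By linearity and the Markov property, from a good state at scale $1$,
$$\mathbb E|x_{jn}|^p\ge(0.95)^p\exp\{jp-jC/(n\gamma^2)\}.$$
Thus $\Lambda(p)>0$ whenever $p>C/(n\gamma^2)=Cn^{1/3}/c'^2$. ∎
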